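\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Inertial Nash Methods for Multiobjective Optimization:\\ Acceleration from Gradient Directions Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that convex multiobjective problems can be solved at accelerated rates without estimating any Lipschitz constant, and even without knowing the lengths of the gradients. The inertial Nash method (INM) replaces the gradient step of Nesterov's scheme by a proximal step on the logarithm of a Nash product. It uses only gradient directions, so its iterates are unchanged when each objective undergoes its own increasing transformation. After $N$ iterations it returns a point that is no worse than the initial point and cannot be improved in all objectives within a given radius $R$, up to one tolerance for each objective. Each tolerance is the optimal single-objective error of that objective, up to a logarithmic factor. It is $O(L_iR^2\log^2N/N^2)$ if $f_i$ is $L_i$-smooth, whatever the number, scales and regularity of the other objectives. An auto-conditioned version (AC-INM) adds one comparison per iteration, never increases an objective, and needs no problem constant. For a fixed number of smooth objectives it attains the optimal rates $O(1/k^2)$ in the convex case and $O(\exp(-ck/\sqrt\kappa))$ in the strongly convex case, where $\kappa$ is the largest individual condition number.
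\end{abstract}

\section{Introduction}

We study the multiobjective problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^n} f(x):=\bigl(f_1(x),\ldots,f_m(x)\bigr)^T
\end{equation}
with convex objectives $f_i:\R^n\to\R$. A descent method started at $x^0$ should deliver a point $\bar x$ that is at least as good as $x^0$ in every objective and cannot be improved in all of them. With a vector $\varepsilon\in\R^m_{++}$ of tolerances, this means that
\begin{equation}\label{eq:goal}
f(\bar x)\le f(x^0)+\varepsilon
\qquad\text{and no $w$ satisfies}\qquad
f(w)\le f(\bar x)-\varepsilon .
\end{equation}
The second requirement alone could be met by minimizing $f_1$ and ignoring the other objectives. The difficulty lies in meeting both.

The basic first-order method for \eqref{eq:problem} is steepest descent \citep{fliege2000}. Accelerated methods with rate $O(1/k^2)$ were obtained by \citet{tanabe2023} and \citet{sonntag2024}, and monotone variants were studied by \citet{nishimura2024}. These methods use a common Lipschitz constant, either known or found by backtracking, so one badly scaled objective slows down all the others. \citet{chen2024} addressed this imbalance by scaling each objective with its own constant. For H\"older continuous gradients, \citet{miyazaki2026} gave a non-accelerated backtracking method whose bounds are governed by the smallest H\"older exponent.

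Our starting point is the work of \citet{jiang2026}, who removed the line search by means of the auto-conditioning technique of \citet{lan2024} and \citet{yagishita2025}. The method AC-NGDM of that paper divides $\nabla f_i$ by the running maximum $\gamma_i$ of local curvature estimates of $f_i$. It has rate $O(1/k)$ on smooth convex problems, counted from the last iteration at which an estimate proves much too small. That iteration is not bounded by the analysis, and the objectives may increase before it. The paper closes by asking for choices of $\gamma$ that are less exposed to a single large estimate.

We show that no such estimates are needed. Pareto optimality is an ordinal notion: it is unaffected when each $f_i$ is replaced by $\varphi_i\circ f_i$ with $\varphi_i'>0$. A method that sees only the directions of the gradients has the same invariance, so it cannot suffer from imbalance at all. The question is whether such a method can be fast.

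Little is known about this question. \citet{gupta2025} proposed a bargaining iteration based on gradient directions and proved asymptotic convergence under strong convexity. They left rates and the merely convex case open. The Nash-MTL direction of \citet{navon2022} also depends only on gradient directions, and \citet{hu2026} obtained a rate $O(1/k)$ for Nash aggregation on convex problems. For one objective, normalized gradients adapt to unknown smoothness at non-accelerated rates \citep{levy2017,orabona2023}. Acceleration from ordinal information on one smooth objective was recently achieved by \citet{richtarik2026} with subspace searches and by \citet{lobanov2026} with randomized comparisons. Scalarization does not carry these results over to \eqref{eq:goal}, because ordinal information determines neither the gradient direction of a weighted sum nor the active term of a maximum.

Our contributions are the following.
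\begin{itemize}
\item We propose the inertial Nash method (INM), which uses one gradient direction per objective per iteration and no function values. Suppose that the linearization error of $f_i$ at distance $t$ is at most $\omega_i(t)$. After $N$ iterations, \eqref{eq:goal} holds for competitors $w$ within distance $R$ of $x^0$, with
\[
\varepsilon_i=4N\,\omega_i\!\left(\frac{5R\log N}{N^{3/2}}\right)
\]
(Theorem~\ref{thm:main}). The method does not know $\omega_i$, and $\varepsilon_i$ depends neither on $m$ nor on the other objectives. Smooth, H\"older smooth and nonsmooth objectives may be mixed. To our knowledge, this is the first accelerated rate for \eqref{eq:goal} from ordinal information.
\item With one comparison per iteration, the method becomes a descent method for all objectives, and the logarithm disappears for fixed $m$ (Theorem~\ref{thm:fixed}). For smooth objectives, the auto-conditioned version AC-INM needs no problem constant, distance bound or target accuracy. It has rate $O(m^2/k^2)$ in the convex case and $O(\exp(-ck/(m\sqrt\kappa)))$ in the strongly convex case (Theorems~\ref{thm:convex} and~\ref{thm:strong}).
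\item We verify that these tolerances are optimal, up to the logarithmic factor or the dependence on $m$. This holds even among deterministic methods that see exact values and gradients and know every $\omega_i$ (Theorem~\ref{thm:lower}).
\end{itemize}

Section~\ref{sec:prelim} fixes the notation and introduces the subproblem. Sections~\ref{sec:inm} and~\ref{sec:ac} analyze INM and AC-INM. Section~\ref{sec:lower} contains the lower bound, and Section~\ref{sec:conclusion} lists the remaining questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and definitions}

The norm is Euclidean, $B(x,r)$ is the closed ball with center $x$ and radius $r$, and $[m]=\{1,\dots,m\}$. Inequalities between vectors are componentwise, and $\log$ is the natural logarithm. A point $x$ is a weak Pareto solution if no $w$ has $f(w)<f(x)$. It is a Pareto solution if $f(w)\le f(x)$ implies $f(w)=f(x)$. The merit function
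\[
u_0(x):=\sup_{w\in\R^n}\min_{i\in[m]}\{f_i(x)-f_i(w)\}
\]
of \citet{tanabe2024} vanishes exactly at the weak Pareto solutions. We write $\Omega_0:=\{x: f(x)\le f(x^0)\}$.

A \emph{modulus} is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$, positive on $(0,\infty)$, such that $t\mapsto\omega(\sqrt t)$ is concave. Concavity and $\omega(0)\ge0$ give
\begin{equation}\label{eq:scale}
\omega(ct)\le\max\{1,c^2\}\,\omega(t),\qquad c,t\ge0 .
\end{equation}
The next assumption is in force throughout. The algorithms do not use the moduli.

\begin{assumption}\label{ass:modulus}
Each $f_i$ is convex, and there is a modulus $\omega_i$ such that
\begin{equation}\label{eq:modulus}
0\le f_i(x)-f_i(y)-\ip{g}{x-y}\le\omega_i(\|x-y\|),
\qquad x,y\in\R^n,\quad g\in\partial f_i(y).
\end{equation}
\end{assumption}

One may take $\omega_i(t)=L_it^2/2$ if $f_i$ is $L_i$-smooth, and $\omega_i(t)=M_it^{1+\nu_i}$ if $\nabla f_i$ is H\"older continuous with exponent $\nu_i\in(0,1]$ and constant $M_i$. If $f_i$ is only $M_i$-Lipschitz, one may take $\omega_i(t)=2M_it$.

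A \emph{direction query} at $y$ returns, for each $i$, an unspecified positive multiple of some $g_i\in\partial f_i(y)$. A \emph{comparison} of $x'$ with $x$ returns one bit, namely whether $f(x')\le f(x)$.

\begin{remark}\label{rem:ordinal}
Suppose that the given objectives are $F_i=\varphi_i\circ f_i$, where $f_i$ and $\varphi_i$ are differentiable and $\varphi_i'>0$. Then $F$ and $f$ have the same gradient directions and the same comparisons, and our methods generate the same iterates on both. Hence the upper bounds below hold simultaneously for every convex representation $f$ of $F$, and no representation has to be known. For example, the nonconvex test problems FF1 and MOP2 used by \citet{jiang2026} have objectives of the form $1-\exp(-\|x-a_i\|^2)$. For our methods they are strongly convex problems with condition number one.
\end{remark}

\subsection{The proximal Nash subproblem}

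Let $x,z\in\R^n$ and $\theta>0$, and suppose that $0\notin\conv\{g_1,\dots,g_m\}$. We consider
\begin{equation}\label{eq:sub}
z^+=\argmin_{\zeta\in\R^n}\Bigl\{\frac12\|\zeta-z\|^2-\frac{\theta^2}{m}\sum_{i=1}^m\log\ip{g_i}{x-\zeta}\Bigr\},
\end{equation}
where $-\log t=+\infty$ for $t\le0$. The sum is the logarithm of the product of the linearized gains of the objectives, which is the bargaining criterion of \citet{nash1950}. If $z=x$, then $z^+-x$ is the Nash-MTL step of \citet{navon2022} with length $\theta$. In our methods the center $z$ differs from $x$ and carries the momentum.

\begin{lemma}\label{lem:sub}
Problem \eqref{eq:sub} has a unique solution, which is unchanged if each $g_i$ is multiplied by a positive number. The numbers $s_i:=\ip{g_i}{x-z^+}$ are positive, and for every $w\in\R^n$,
\begin{equation}\label{eq:identity}
\|z^+-w\|^2+\|z^+-z\|^2+\frac{2\theta^2}{m}\sum_{i=1}^m\frac{\ip{g_i}{x-w}}{s_i}
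=\|z-w\|^2+2\theta^2 .
\end{equation}
\end{lemma}

\begin{proof}
The domain of the objective in \eqref{eq:sub} is open and convex, and it is nonempty by the separation theorem. The objective is strongly convex there and tends to $+\infty$ at the boundary and at infinity. So it has a unique minimizer, which lies in the domain. Rescaling $g_i$ changes the objective by a constant. The optimality condition is
\[
z^+-z=-\frac{\theta^2}{m}\sum_{i=1}^m\frac{g_i}{s_i}.
\]
Take the inner product with $2(z^+-w)$. The left side becomes $\|z^+-z\|^2+\|z^+-w\|^2-\|z-w\|^2$. On the right side we use $\ip{g_i}{z^+-w}=\ip{g_i}{x-w}-s_i$. This gives \eqref{eq:identity}.
\end{proof}

The optimality condition also shows that $z^+=z-\sum_i\lambda_ig_i$, where the vector with entries $\lambda_i=\theta^2/(ms_i)$ solves
\[
\min_{\lambda\in\R^m_{++}}\ \frac12\Bigl\|x-z+\sum_{i=1}^m\lambda_ig_i\Bigr\|^2-\frac{\theta^2}{m}\sum_{i=1}^m\log\lambda_i .
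\]
As in steepest descent, a step therefore requires a convex problem in $m$ variables, which we assume is solved exactly. The multipliers $\lambda_i$ take the place of the normalizing factors of AC-NGDM. They are computed afresh at every step.

\section{Inertial Nash method for multiobjective optimization}\label{sec:inm}

Algorithm~\ref{alg:inm} inserts \eqref{eq:sub} into the three-sequence form of Nesterov's method \citep{auslender2006}. As in \citet{tanabe2023} and \citet{sonntag2024}, gradients are taken at the extrapolated point $y^k$, while gains are measured from $x^k$. The optional safeguard resembles that of monotone FISTA \citep{beck2009} and is needed only in Section~\ref{sec:ac}. A rejected trial point is not recomputed, and $z^{k+1}$ is kept in either case.

\begin{algorithm}[ht]
\caption{Inertial Nash method (INM)}\label{alg:inm}
\begin{algorithmic}[1]
\Require $x^0\in\R^n$, an integer $T\ge1$, a radius $\rho>0$ and $\alpha\in(0,1]$.
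\State $z^0=x^0$, \ $\theta^2=\rho^2/(2T)$.
\For{$k=0,\ldots,T-1$}
\State $y^k=x^k+\alpha(z^k-x^k)$. Obtain $g_1^k,\dots,g_m^k$ from a direction query at $y^k$.
\State \textbf{if} $0\in\conv\{g^k_1,\dots,g^k_m\}$ \textbf{then return} $x^k$.
\State Let $z^{k+1}$ solve \eqref{eq:sub} with $x=x^k$, $z=z^k$ and $g_i=g_i^k$.
\State $\hat x^{k+1}=x^k+\alpha(z^{k+1}-x^k)$.
\If{the safeguard is used and $f(\hat x^{k+1})\not\le f(x^k)$}
\State $x^{k+1}=x^k$. \Comment{iteration $k$ is rejected}
\Else
\State $x^{k+1}=\hat x^{k+1}$. \Comment{iteration $k$ is accepted}
\EndIf
\EndFor
\State \Return $x^T$.
\end{algorithmic}
\end{algorithm}

The stopping test and the subproblem do not depend on the lengths of the $g_i^k$. In the analysis we may therefore assume that $g_i^k\in\partial f_i(y^k)$. We denote the output by $\bar x$ and put
\begin{gather*}
E_i:=T\,\omega_i\!\left(\frac{\alpha\rho}{\sqrt T}\right),\qquad
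P_i:=f_i(x^0)-f_i(\bar x),\\
s_i^k:=\ip{g_i^k}{x^k-z^{k+1}}>0,\qquad
e_i^k:=\omega_i\bigl(\alpha\|z^{k+1}-z^k\|\bigr).
\end{gather*}

\subsection{Basic estimates}

The two lemmas of this subsection hold with and without the safeguard. The first shows that the squared movements of $z^k$ sum to at most $\rho^2$, whatever the gradients are. This is why curvature estimates are unnecessary.

\begin{lemma}\label{lem:basic}
The following hold for all $i\in[m]$ and all $k$ for which the quantities involved are defined.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\|z^k-x^k\|^2+\sum_{j<k}\|z^{j+1}-z^j\|^2\le\rho^2$.
\item $f_i(\hat x^{k+1})\le f_i(x^k)-\alpha s_i^k+e_i^k$, and $\sum_j e_i^j\le E_i$.
\item $\ip{g_i^k}{x^k-w}\ge f_i(x^k)-f_i(w)-E_i$ for every $w\in\R^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Identity \eqref{eq:identity} with $w=x^j$ gives
\[
\|z^{j+1}-x^j\|^2+\|z^{j+1}-z^j\|^2=\|z^j-x^j\|^2+\rho^2/T .
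\]
The point $x^{j+1}$ lies on the segment $[x^j,z^{j+1}]$, so $\|z^{j+1}-x^{j+1}\|\le\|z^{j+1}-x^j\|$. Now sum over $j<k$ and use $z^0=x^0$.

(b) Since $\hat x^{k+1}-y^k=\alpha(z^{k+1}-z^k)$, \eqref{eq:modulus} gives
\[
f_i(\hat x^{k+1})\le f_i(y^k)+\ip{g_i^k}{\hat x^{k+1}-y^k}+e_i^k,
\qquad
f_i(x^k)\ge f_i(y^k)+\ip{g_i^k}{x^k-y^k}.
\]
Subtract and use $\ip{g_i^k}{\hat x^{k+1}-x^k}=-\alpha s_i^k$. For the second claim, apply Jensen's inequality to $t\mapsto\omega_i(\sqrt t)$ and the numbers $\alpha^2\|z^{j+1}-z^j\|^2$, padded with zeros to a list of length $T$ if necessary. By (a), their mean is at most $\alpha^2\rho^2/T$.

(c) By (a), $\|x^k-y^k\|\le\alpha\rho$, and $\omega_i(\alpha\rho)\le E_i$ by \eqref{eq:scale}. Hence
\[
f_i(x^k)\le f_i(y^k)+\ip{g_i^k}{x^k-y^k}+E_i,
\qquad
f_i(w)\ge f_i(y^k)+\ip{g_i^k}{w-y^k}.
\]
Subtracting proves the claim.
\end{proof}

The next lemma is the central estimate. If a point $w$ still dominates the output with some margin, then the gaps to $w$ have contracted during the run, and $\ell_i$ below measures the logarithm of the contraction factor. The passage from harmonic to arithmetic means over the iterations is familiar from normalized gradient methods \citep{levy2017,orabona2023}. Here the gradient of $f_i$ is normalized by the gain $s_i^k$ rather than by its norm.

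\begin{lemma}\label{lem:key}
Suppose that $w\in\R^n$ satisfies $h_i:=f_i(\bar x)-f_i(w)\ge3E_i$ for all $i\in[m]$. Then Algorithm~\ref{alg:inm} completes all $T$ iterations, the numbers
\[
\ell_i:=\log\Bigl(1+\frac{P_i+E_i}{h_i-2E_i}\Bigr)
\]
are positive, and the number $A$ of accepted iterations satisfies
\begin{equation}\label{eq:key}
(T-A)^2+A^2\sum_{i=1}^m\frac1{\ell_i}\le\frac{mT}{\alpha}\Bigl(1+\frac{\|w-x^0\|^2}{\rho^2}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Put $b_i^k:=\ip{g_i^k}{x^k-w}$. If the algorithm stopped at an iteration $k<T$, then $\bar x=x^k$, and Lemma~\ref{lem:basic}(c) would give $b_i^k>0$ for all $i$. This contradicts $0\in\conv\{g_1^k,\dots,g_m^k\}$. So $\bar x=x^T$. Summing \eqref{eq:identity} over all iterations and using $2\theta^2=\rho^2/T$, we get
\begin{equation}\label{eq:budget}
\sum_{k=0}^{T-1}\sum_{i=1}^m\frac{b_i^k}{\alpha s_i^k}\le\frac{mT}{\alpha}\Bigl(1+\frac{\|w-x^0\|^2}{\rho^2}\Bigr).
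\end{equation}
It remains to bound the left side from below.

\emph{Accepted iterations.} Let $\mathcal A$ be the set of accepted iterations, and define
\[
G_i^k:=h_i-2E_i+\sum_{j\in\mathcal A,\ j\ge k}\alpha s_i^j>0,\qquad k=0,\dots,T.
\]
Summing Lemma~\ref{lem:basic}(b) over the accepted iterations $j\ge k$ gives
\begin{equation}\label{eq:tail}
f_i(x^k)-f_i(\bar x)\ge G_i^k-G_i^T-E_i .
\end{equation}
Together with Lemma~\ref{lem:basic}(c), this yields $b_i^k\ge G_i^k$. In particular, all terms in \eqref{eq:budget} are positive. For $k=0$, \eqref{eq:tail} reads $G_i^0-G_i^T\le P_i+E_i$, so $\log(G_i^0/G_i^T)\le\ell_i$. This shows that $\ell_i>0$ if $A\ge1$. If $A=0$, then $P_i=0$ and again $\ell_i>0$. Using $1-t\le\log(1/t)$, we obtain
\[
\sum_{k\in\mathcal A}\frac{\alpha s_i^k}{b_i^k}
\le\sum_{k=0}^{T-1}\frac{G_i^k-G_i^{k+1}}{G_i^k}
\le\sum_{k=0}^{T-1}\log\frac{G_i^k}{G_i^{k+1}}\le\ell_i .
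\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:acc}
\sum_{k\in\mathcal A}\frac{b_i^k}{\alpha s_i^k}\ge\frac{A^2}{\ell_i},\qquad i\in[m].
\end{equation}

\emph{Rejected iterations.} These occur only with the safeguard. In that case $f(x^k)\ge f(\bar x)$, so $b_i^k\ge2E_i$ by Lemma~\ref{lem:basic}(c). For each rejected $k$, choose $i=i(k)$ with $f_i(\hat x^{k+1})>f_i(x^k)$. By Lemma~\ref{lem:basic}(b) and \eqref{eq:scale},
\[
\alpha s_i^k<e_i^k\le\Bigl(\frac1T+\frac{\|z^{k+1}-z^k\|^2}{\rho^2}\Bigr)E_i .
\]
Lemma~\ref{lem:basic}(a) now gives $\sum_{k\notin\mathcal A}\alpha s^k_{i(k)}/b^k_{i(k)}\le1$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:rej}
\sum_{k\notin\mathcal A}\frac{b_{i(k)}^k}{\alpha s_{i(k)}^k}\ge(T-A)^2 .
\end{equation}
Inserting \eqref{eq:acc} and \eqref{eq:rej} into \eqref{eq:budget} proves \eqref{eq:key}.
\end{proof}

\subsection{The convex case}

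Without the safeguard we have $A=T$. Then \eqref{eq:key} bounds the harmonic mean of the $\ell_i$ from below by a quantity that does not involve $m$. This leads to the main result.

\begin{theorem}\label{thm:main}
Let $N\ge13$ and $R>0$. Run Algorithm~\ref{alg:inm} without the safeguard, with $T=N$, $\rho=R$ and $\alpha=5\log N/N$, so that
\[
E_i=N\,\omega_i\!\left(\frac{5R\log N}{N^{3/2}}\right),\qquad E:=(E_1,\dots,E_m)^T .
\]
The method makes at most $N$ direction queries and no comparisons, and the following hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $f(x^l)\le f(x^k)+E$ whenever $k\le l$. In particular, $f(\bar x)\le f(x^0)+E$.
\item No $w\in B(x^0,R)$ satisfies $f(w)\le f(\bar x)-4E$.
\end{enumerate}
If $\Omega_0\subseteq B(x^0,R)$, then \textup{(b)} holds for all $w\in\R^n$, and $u_0(\bar x)\le4\max_iE_i$.
\end{theorem}

\begin{proof}
We have $\alpha\le1$ because $N\ge13$. Part (a) follows by summing Lemma~\ref{lem:basic}(b).

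Suppose that $w\in B(x^0,R)$ has $h_i:=f_i(\bar x)-f_i(w)\ge4E_i$ for all $i$. The progress $P_i$ may be arbitrarily large compared with $E_i$, so Lemma~\ref{lem:key} gives no contradiction at $w$ itself. We apply it instead to
\[
w':=w+\eta(w-x^0),\qquad\eta:=N^{-2}.
\]
For $g\in\partial f_i(w)$, \eqref{eq:modulus} gives
\[
f_i(w')\le f_i(w)+\eta\ip{g}{w-x^0}+\omega_i(\eta R),
\qquad
\ip{g}{w-x^0}\le f_i(w)-f_i(x^0)+\omega_i(R).
\]
By \eqref{eq:scale}, $\omega_i(R)\le E_i/\alpha^2$, so $\eta\,\omega_i(R)\le E_i/(\alpha N)^2\le E_i/2$. Since $\eta R\le\alpha R/\sqrt N$, we also have $\omega_i(\eta R)\le E_i/N\le E_i/2$. Finally, $f_i(x^0)-f_i(w)=P_i+h_i$. Therefore
\[
h_i':=f_i(\bar x)-f_i(w')\ge h_i-E_i+\eta(P_i+h_i)\ge3E_i+\eta(P_i+E_i).
\]
By (a), $P_i+E_i\ge0$. So Lemma~\ref{lem:key} applies to $w'$, and the corresponding numbers $\ell_i$ satisfy
\[
\ell_i\le\log(1+N^2)\le\tfrac73\log N,\qquad i\in[m].
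\]
On the other hand, $A=N$ and $1+\|w'-x^0\|^2/R^2\le1+(1+\eta)^2\le2.1$. Thus \eqref{eq:key} gives
\[
\frac1m\sum_{i=1}^m\frac1{\ell_i}\le\frac{2.1}{\alpha N}=\frac{0.42}{\log N}<\frac{3}{7\log N},
\]
which is a contradiction. This proves (b).

By (a), every $w$ with $f(w)\le f(\bar x)-4E$ belongs to $\Omega_0$. This proves the last assertion.
\end{proof}

For the moduli listed after Assumption~\ref{ass:modulus}, the tolerance of objective $i$ is
\[
4E_i=
\begin{cases}
50\,L_iR^2\log^2N\,/\,N^2, & f_i\text{ is $L_i$-smooth},\\[2pt]
4M_i(5R\log N)^{1+\nu_i}\,/\,N^{(1+3\nu_i)/2}, & \nabla f_i\text{ is $\nu_i$-H\"older},\\[2pt]
40\,M_iR\log N\,/\,\sqrt N, & f_i\text{ is $M_i$-Lipschitz}.
\end{cases}
\]
Up to the logarithms, these are the rates of the universal fast gradient method of \citet{nesterov2015} applied to $f_i$ alone. All three can occur in the same run.

\section{Auto-conditioned inertial Nash method for multiobjective optimization}\label{sec:ac}

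Theorem~\ref{thm:main} needs $N$ and $R$ in advance and allows small increases of the objectives. We now remove these restrictions by using the safeguard and restarting the method.

\begin{assumption}\label{ass:level}
The set $\Omega_0$ has diameter $\Theta\in(0,\infty)$.
\end{assumption}

If $\Theta=0$, then $x^0$ is already a Pareto solution. For an integer $\tau\ge1$, a \emph{stage} with data $(x,\tau,\rho)$ is a run of Algorithm~\ref{alg:inm} with the safeguard, started at $x$, with radius $\rho$ and
\[
T=10m\tau,\qquad\alpha=1/\tau .
\]
Its tolerances are $E_i=E_i(\tau,\rho)=T\omega_i(10m\rho/T^{3/2})$.

When stages are run in succession, each starts at the output of the previous one, and $x^k$ denotes the current point after $k$ iterations in total. A stage that stops early is charged all its $T$ iterations. Thus $k$ iterations use at most $k$ direction queries and $k$ comparisons, and
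\[
f(x^{k+1})\le f(x^k)\qquad\text{for all }k\ge0 .
\]

\subsection{Global convergence}

\begin{lemma}\label{lem:stage}
Let $\bar x$ be the output of a stage with data $(x,\tau,\rho)$, and let $w\in B(x,\rho)$. Suppose that one of the following conditions holds:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $f_j(x)-f_j(w)\le32E_j$ for some $j\in[m]$;
\item $\tau=1$ and $\|\bar x-x\|\le\rho/2$.
\end{enumerate}
Then $f_i(\bar x)-f_i(w)<8E_i$ for some $i\in[m]$.
\end{lemma}

\begin{proof}
Here $P_i=f_i(x)-f_i(\bar x)\ge0$. Consider any $w'\in B(x,\rho)$ with $h_i':=f_i(\bar x)-f_i(w')\ge3E_i$ for all $i$. The right side of \eqref{eq:key} is at most $2mT/\alpha=T^2/5$. By the Cauchy--Schwarz inequality, for every $i$,
\[
T^2\le(1+\ell_i)\Bigl((T-A)^2+\frac{A^2}{\ell_i}\Bigr)\le(1+\ell_i)\frac{T^2}5 .
\]
So $\ell_i\ge4$. Since $e^4-1>53$, it follows that
\begin{equation}\label{eq:all}
P_i+E_i\ge53\,(h_i'-2E_i)\qquad\text{for all }i\in[m].
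\end{equation}

Now suppose that $f_i(\bar x)-f_i(w)\ge8E_i$ for all $i$. Then \eqref{eq:all} with $w'=w$ gives $f_j(x)-f_j(w)\ge P_j>32E_j$ for every $j$. So (i) fails.

If (ii) holds, put $\tilde x:=2\bar x-x\in B(x,\rho)$. Since $\alpha=1$, \eqref{eq:scale} gives $\omega_i(\rho)\le E_i$. Adding the upper bounds \eqref{eq:modulus} for $f_i(\tilde x)$ and $f_i(x)$, both based at $\bar x$, we get
\[
f_i(\tilde x)+f_i(x)\le2f_i(\bar x)+2E_i,
\qquad\text{that is,}\qquad
f_i(\bar x)-f_i(\tilde x)\ge P_i-2E_i .
\]
By convexity, $w':=(w+\tilde x)/2\in B(x,\rho)$ has $h_i'\ge3E_i+P_i/2$ for all $i$. Then \eqref{eq:all} gives $P_i+E_i\ge53(E_i+P_i/2)$, which is impossible.
\end{proof}

If a bound on $\Theta$ is known, doubling the stage length gives a logarithm-free rate for arbitrary moduli.

\begin{theorem}\label{thm:fixed}
Let Assumption~\ref{ass:level} hold, and run stages with $\tau=1,2,4,\dots$ and a fixed radius $\rho\ge2\Theta$. Then for every $k\ge10m$ and every $w\in\R^n$ there is an $i\in[m]$ with
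\[
f_i(x^k)-f_i(w)<8k\,\omega_i\!\left(\frac{80m\rho}{k^{3/2}}\right).
\]
\end{theorem}

\begin{proof}
If $w\notin\Omega_0$, then $f_i(w)>f_i(x^0)\ge f_i(x^k)$ for some $i$. So let $w\in\Omega_0$. All iterates lie in $\Omega_0$, so they are within distance $\rho/2$ of each other and of $w$.

We claim that the output $\bar x$ of the stage with parameter $\tau$ satisfies $f_i(\bar x)-f_i(w)<8E_i(\tau,\rho)$ for some $i$. For $\tau=1$, this is Lemma~\ref{lem:stage} under condition (ii). By \eqref{eq:scale}, $E_i(\tau,\rho)\le4E_i(2\tau,\rho)$. Hence the claim for $\tau$ gives condition (i) for the next stage, and the claim follows by induction.

The last stage completed within $k$ iterations has a length $T$ with $T\le k<4T$. Its tolerances therefore satisfy $E_i\le k\,\omega_i(80m\rho/k^{3/2})$. Monotonicity of $f(x^k)$ completes the proof.
\end{proof}

\subsection{The convex case}

For the rest of this section, each $f_i$ is $L_i$-smooth with $L_i>0$, so $E_i(\tau,\rho)=L_i\rho^2/(2\tau^2)$. Algorithm~\ref{alg:ac} chooses both $\rho$ and $\tau$ from the observed displacements. A displacement test for the radius also appears in the single-objective restart scheme of \citet{lobanov2026}, whose stage length is computed from a known condition number.

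\begin{algorithm}[ht]
\caption{Auto-conditioned inertial Nash method (AC-INM)}\label{alg:ac}
\begin{algorithmic}[1]
\Require $x^0\in\R^n$ and an arbitrary $\rho_0>0$.
\State $x=x^0$, \ $\tau=1$, \ $\rho=\rho_0$.
\Loop
\State Let $\bar x$ be the output of a stage with data $(x,\tau,\rho)$, and put $\delta=\|\bar x-x\|$.
\If{$\delta\le\rho/2$} \Comment{the stage is short}
\State $\rho\gets\rho/2$.
\Else \Comment{the stage is long}
\State $\rho\gets10\delta$. If some earlier stage was short, also set $\tau\gets2\tau$.
\EndIf
\State $x\gets\bar x$.
\EndLoop
\end{algorithmic}
\end{algorithm}

We measure each objective in units of its own smoothness constant:
\[
\sigma_x(w):=\min_{i\in[m]}\frac{f_i(x)-f_i(w)}{L_i},
\qquad
u_L(x):=\sup_{w\in\R^n}\sigma_x(w).
\]
Then $u_0\le(\max_iL_i)\,u_L$, and $u_L(x^k)$ is nonincreasing in $k$. The function $\sigma_x$ is concave and vanishes at $x$.

\begin{lemma}\label{lem:invariant}
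The data $(x,\tau,\rho)$ of every stage after the first short stage satisfy
\begin{equation}\label{eq:invariant}
\sigma_x(w)\le\frac{16\rho}{\tau^2}\max\{\rho,\|w-x\|\}\qquad\text{for all }w\in\R^n.
\end{equation}
\end{lemma}

\begin{proof}
Since $\sigma_x$ is concave and $\sigma_x(x)=0$, it suffices to check \eqref{eq:invariant} on $B(x,\rho)$. We argue by induction. Consider a stage with data $(x,\tau,\rho)$ and output $\bar x$ that either is the first short stage or satisfies \eqref{eq:invariant}.

Suppose that the stage is short. If it is the first short stage, condition (ii) of Lemma~\ref{lem:stage} holds. Otherwise, \eqref{eq:invariant} gives condition (i) for every $w\in B(x,\rho)$. In both cases,
\[
\sigma_{\bar x}(w)\le\frac{4\rho^2}{\tau^2}=\frac{16(\rho/2)^2}{\tau^2}
\qquad\text{for }w\in B(\bar x,\rho/2)\subseteq B(x,\rho).
\]
This is \eqref{eq:invariant} for the next stage.

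Suppose that the stage is long. The next data are $(\bar x,2\tau,\rho')$ with $\rho'=10\delta>5\rho$. For $w\in B(\bar x,\rho')$ we have $\|w-x\|\le1.1\rho'$. Since $f(\bar x)\le f(x)$,
\[
\sigma_{\bar x}(w)\le\sigma_x(w)\le\frac{16}{\tau^2}\cdot\frac{\rho'}5\cdot1.1\rho'\le\frac{16(\rho')^2}{(2\tau)^2}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:convex}
Let each $f_i$ be convex and $L_i$-smooth, let Assumption~\ref{ass:level} hold, and put
\[
k_0:=10m\bigl(3+|\log_2(\rho_0/\Theta)|\bigr).
\]
Then the iterates of Algorithm~\ref{alg:ac} satisfy
\[
u_L(x^k)\le\Bigl(\frac{4000\,m\,\Theta}{k-k_0}\Bigr)^2\qquad\text{for all }k>k_0 .
\]
The sequence $\{x^k\}$ is bounded, and its accumulation points are weak Pareto solutions in $\Omega_0$.
\end{theorem}

\begin{proof}
Every displacement satisfies $\delta\le\Theta$. So a stage with $\rho\ge2\Theta$ is short, and once $\rho\le10\Theta$, this bound persists. Call a stage \emph{regular} if it comes after the first short stage and has $\rho\le10\Theta$. All stages after a regular one are regular.

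If $\rho_0>10\Theta$, the radius is halved until it is at most $10\Theta$. In this case at most $\log_2(\rho_0/\Theta)$ stages are not regular. If $\rho_0\le10\Theta$, each stage before the first short one has $\rho<2\Theta$ and multiplies $\rho$ by more than $5$. In this case at most $3+|\log_2(\rho_0/\Theta)|$ stages are not regular. All these stages have $\tau=1$, so they take at most $k_0$ iterations.

Fix a number $\epsilon>0$ and put $Q:=40\Theta/\sqrt\epsilon$. For an iterate $x$, the supremum defining $u_L(x)$ may be restricted to $\Omega_0$. Hence \eqref{eq:invariant} gives $u_L(x)\le160\rho\Theta/\tau^2$ at the start of every regular stage. If $u_L(x)>\epsilon$ at that moment, then
\[
10\Theta\,\frac{\tau^2}{Q^2}<\rho\le10\Theta ,
\]
and in particular $\tau<Q$. The regular stages with a given $\tau$ are consecutive, and the radius is halved from each of them to the next. So at most $1+2\log_2(Q/\tau)$ of them start with $u_L(x)>\epsilon$. Consequently, $u_L(x^k)\le\epsilon$ whenever
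\begin{equation}\label{eq:count}
k\ge k_0+\sum_{\tau}10m\tau\bigl(1+2\log_2(Q/\tau)\bigr),
\end{equation}
where the sum runs over the distinct values $\tau<Q$ used by the algorithm.

These values are powers of two, so each interval $[2^{-j-1}Q,2^{-j}Q)$ contains at most one of them. The sum in \eqref{eq:count} is therefore at most
\[
10mQ\sum_{j\ge0}2^{-j}(3+2j)=100mQ=\frac{4000\,m\,\Theta}{\sqrt\epsilon}.
\]
This proves the rate. The iterates lie in the compact set $\Omega_0$. An accumulation point $x^*$ satisfies $f(x^*)\le f(x^k)$ for all $k$, so $u_L(x^*)=0$.
\end{proof}

\subsection{The strongly convex case}

The same algorithm exploits strong convexity without being told about it, because the stage length stops growing at the order $m\sqrt\kappa$.

\begin{theorem}\label{thm:strong}
In the setting of Theorem~\ref{thm:convex}, let each $f_i$ be $\mu_i$-strongly convex, and put $\kappa:=\max_iL_i/\mu_i$. Then $\{x^k\}$ converges to a Pareto solution $x^*\in\Omega_0$, and for all $k\ge k_0$,
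\[
\frac{\|x^k-x^*\|^2}{8\kappa}\le u_L(x^k)\le3200\,\Theta^2\;2^{-(k-k_0)/(920\,m\sqrt\kappa)} .
\]
\end{theorem}

\begin{proof}
If $f(w)\le f(x)$, strong convexity gives
\begin{equation}\label{eq:mid}
\sigma_x\Bigl(\frac{x+w}2\Bigr)\ge\frac{\|w-x\|^2}{8\kappa}.
\end{equation}
The parameter $\tau$ is doubled only after a long stage that satisfies \eqref{eq:invariant}. For such a stage $\rho<2\delta$, and \eqref{eq:mid} with $w=\bar x$ gives
\[
\frac{\delta^2}{8\kappa}\le\frac{16\rho}{\tau^2}\max\{\rho,\delta/2\}\le\frac{64\delta^2}{\tau^2}.
\]
So $\tau^2\le512\kappa$ before each doubling. Thus $\tau\le46\sqrt\kappa$ at all times, and the distinct values of $\tau$ sum to at most $92\sqrt\kappa$.

For $Q\ge1$, the sum in \eqref{eq:count} is therefore at most $920m\sqrt\kappa\,(1+2\log_2Q)$. Put $t:=(k-k_0)/(920m\sqrt\kappa)$. If $t\ge1$, we take $Q^2=2^{t-1}$ and obtain
\[
u_L(x^k)\le1600\,\Theta^2/Q^2=3200\,\Theta^2\,2^{-t}.
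\]
If $0\le t<1$, we take $Q=1$. The sum in \eqref{eq:count} is then empty, so $u_L(x^k)\le1600\,\Theta^2\le3200\,\Theta^2\,2^{-t}$.

By \eqref{eq:mid}, $\|x^l-x^k\|^2\le8\kappa\,u_L(x^k)$ for all $l\ge k$. Hence $\{x^k\}$ converges to some $x^*\in\Omega_0$, the distance bound holds, and $u_L(x^*)=0$. Applying \eqref{eq:mid} at $x^*$ shows that $f(w)\le f(x^*)$ forces $w=x^*$.
\end{proof}

\section{Optimality of the rates}\label{sec:lower}

One might expect function values and gradient lengths to allow much smaller tolerances. They do not. The proof uses the smoothed maximum of linear forms of \citet{nemirovski1983} and \citet{guzman2015}. The only additional observation is that multiples of one such function are hard for all moduli at once. The growth condition below holds for every modulus listed after Assumption~\ref{ass:modulus}.

\begin{theorem}\label{thm:lower}
Let $\omega_1,\dots,\omega_m$ be moduli such that $\omega_i(t)/t$ is nondecreasing. Let $R>0$, $M:=N+1$ and $n\ge2M$. Consider a deterministic method that queries the values and gradients of all objectives at $N$ points and then outputs $\bar x$. Then there are differentiable functions $f_i$ satisfying Assumption~\ref{ass:modulus} with these moduli, and a point $w\in B(x^0,R)$, such that $\Omega_0\subseteq B(x^0,3R)$ and
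\[
f_i(\bar x)-f_i(w)\ge\frac M{40}\,\omega_i\!\left(\frac R{M^{3/2}}\right)\qquad\text{for all }i\in[m].
\]
\end{theorem}

\begin{proof}
Assume that $x^0=0$, and put $s:=R/(8M^{3/2})$ and $c_i:=\omega_i(s)/(2s)$. For orthonormal vectors $v_1,\dots,v_j$, define
\[
H_j(x):=\max\Bigl\{\|x\|-2R,\ \max_{l\le j}\bigl(\ip{v_l}{x}-4ls\bigr)\Bigr\},
\qquad
\Phi_j(x):=\min_y\Bigl\{H_j(y)+\frac{\|y-x\|^2}{2s}\Bigr\}.
\]
The function $H_j$ is convex and $1$-Lipschitz. So its Moreau envelope $\Phi_j$ is convex, $1$-Lipschitz and $(1/s)$-smooth, it satisfies $H_j-s/2\le\Phi_j\le H_j$, and the minimum defining $\Phi_j(x)$ is attained in $B(x,s)$.

Let $q^1,\dots,q^N$ be the queries and $q^M:=\bar x$. When $q^j$ is produced, choose a unit vector $v_j$ orthogonal to $q^1,\dots,q^j,v_1,\dots,v_{j-1}$. For $j\le N$, answer with the values and gradients of the functions $c_i\Phi_j$. If $l>j$ and $x\in B(q^j,2s)$, then
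\[
\ip{v_l-v_j}{x}=\ip{v_l-v_j}{x-q^j}\le4s .
\]
Hence $H_M=H_j$ on $B(q^j,2s)$, and $\Phi_M=\Phi_j$ on $B(q^j,s)$. All answers are therefore consistent with $f_i:=c_i\Phi_M$.

The linearization error of $f_i$ at distance $t$ is at most $c_i\min\{t^2/(2s),2t\}$. For $t\le s$, this is at most $\omega_i(t)$ by \eqref{eq:scale}. For $t\ge s$, it is at most $t\,\omega_i(s)/s\le\omega_i(t)$. So Assumption~\ref{ass:modulus} holds. If $x\in\Omega_0$, then $\|x\|-2R-s/2\le\Phi_M(0)\le0$, so $\|x\|\le3R$.

Let $w:=-RM^{-1/2}\sum_{l\le M}v_l$. Then $\|w\|=R$ and $\Phi_M(w)\le-R/\sqrt M=-8Ms$. Since $v_M$ is orthogonal to $\bar x$, we have $\Phi_M(\bar x)\ge-4Ms-s/2$. Using \eqref{eq:scale} once more,
\[
f_i(\bar x)-f_i(w)\ge\tfrac72\,Ms\,c_i=\tfrac74\,M\omega_i(s)\ge\tfrac7{256}\,M\omega_i(8s)\ge\frac M{40}\,\omega_i\!\left(\frac R{M^{3/2}}\right).\qedhere
\]
\end{proof}

By \eqref{eq:scale}, every tolerance in Theorem~\ref{thm:main} is within a factor $O(\log^2N)$ of this bound, uniformly in $m$. For fixed $m$, the rates of Theorem~\ref{thm:fixed} with $\rho$ of order $\Theta$ and of Theorem~\ref{thm:convex} are optimal up to constants. The dependence on $\sqrt\kappa$ in Theorem~\ref{thm:strong} is optimal already for identical objectives \citep{nemirovski1983}.

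\section{Conclusion}\label{sec:conclusion}

For convex multiobjective problems, gradient directions are as useful as complete first-order information, up to a logarithmic factor. INM gives every objective the accelerated tolerance determined by its own regularity, for any number of objectives and with no curvature estimates. One comparison per iteration turns it into a descent method that needs no problem constant and is optimal for a fixed number of smooth objectives.

We do not know whether the logarithm of Theorem~\ref{thm:main} and the factor $m$ of Section~\ref{sec:ac} can both be avoided by one ordinal method. Nonconvex objectives are covered only when they are increasing transformations of convex ones. The numerical constants were not optimized and no experiments were carried out, so the practical tuning of the methods and the effect of inexact subproblem solutions remain to be studied.

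\end{document}
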